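# On the Limits of Spatial Locality for Online Dial-a-Ride on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online dial-a-ride with one uncapacitated server on the real line, where the goal is to finish as early as possible. In the spatial locality model of Guragain and Sharma, every ride starts within distance $\Delta$ of the server's current position. Suppose that the server need not return to the origin and does not know how far the requests will extend. We show that no deterministic algorithm has a competitive ratio below $(7+\sqrt{17})/6\approx1.854$, however small $\Delta$ is, and we attain this ratio for $\Delta=0$. For $\Delta>0$, we obtain an upper bound that tends to $1+2/\sqrt5\approx1.894$ as $\Delta$ becomes small relative to the extent of the requests. We also treat the case of a known extent and the case where the server must return. For each we prove a deterministic lower bound that holds for every $\Delta$ and is tight for $\Delta=0$.

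## 1 Introduction

In the online dial-a-ride problem (oDarp), ride requests arrive over time, and a unit-speed server must carry each passenger from a source to a destination. The *nomadic* version ends with the last delivery. The *homing* version also requires a return to the origin. An algorithm is judged by comparing its finishing time with that of an optimal offline schedule.

Guragain and Sharma [2025] introduced *spatial locality*, the promise that each new source lies within distance $\Delta$ of the online server. Let the requests and the origin span a segment $[-L,R]$ of length $D$, and put $\delta=\Delta/D$ and $\beta=\min\{L,R\}/D$. Their Theorem 5 states the ratio $\min\{2.457,\,1+\frac{1+\delta}{1+\beta}\}$ for nomadic oDarp on the line. In the worst case over $\beta$, this is 2 even when $\Delta=0$. Their lower bound of 2 uses stars with arbitrarily many leaves, and they give none for the line.

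We ask: *what is the best competitive ratio that spatial locality can provide on the line?* The question is nontrivial even for $\Delta=0$, where passengers hail the server as it passes. Every pickup is then immediate, but the server must still decide which direction to serve first, and when.

| Problem | Previous upper bound | Lower bound, all $\Delta\ge0$ | Upper bound, $\Delta=0$ | Upper bound, $\Delta>0$ |
|---|---|---|---|---|
| Nomadic, unknown segment | $\min\{2.457,2+\delta\}$ | $\frac{7+\sqrt{17}}6$ | $\frac{7+\sqrt{17}}6$ | $1+\frac2{\sqrt5}+14\sqrt\delta+38\delta$ |
| Nomadic, known segment | $\min\{2.457,1+\frac{1+\delta}{1+\beta}\}$ | $1+\frac1{2-\beta}$ | $1+\frac1{2-\beta}$ | as above |
| Homing, unknown segment | $2$ | $\frac32$ | $\frac32$ | no new bound |

*Table 1: Deterministic bounds for one uncapacitated server on the line. The previous bounds are from [Guragain and Sharma, 2025], with the worst $\beta$ in the first row. The last three columns are new.*

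**Contributions.** Table 1 summarizes our results.

- For nomadic oDarp with an unknown segment, we prove a lower bound of $(7+\sqrt{17})/6$. It holds for every $\Delta\ge0$, even if an additive constant is allowed. (**Section 3**)
- We match this bound for $\Delta=0$, so it is exactly the best ratio that spatial locality can provide. For $\Delta>0$, our bounds are within $0.041$ of each other as $\delta\to0$. We do not close this gap. (**Section 4**)
- If the segment is known and both its ends are guaranteed to occur in the input, as Guragain and Sharma assume, the optimal ratio for $\Delta=0$ is $1+\frac1{2-\beta}$. Thus their bound at $\Delta=0$ is optimal exactly when the origin is the midpoint. For homing oDarp, the optimal ratio for $\Delta=0$ is $3/2$. Both lower bounds hold for every $\Delta$. (**Section 5**)

**Challenges and Techniques.** The adversary cannot place a source far from the server. Our adversary instead keeps one old passenger on board and releases longer and longer rides in the opposite direction. Each ride starts where an offline server, which has already delivered that passenger, overtakes the online one. Any ratio below $(7+\sqrt{17})/6$ forces the online server to fall behind by a smaller proportion in every round, which is eventually impossible.

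The matching algorithm keeps the server out of the states from which this attack can start. For $\Delta>0$, sources just behind the server can delay it repeatedly. We then use a more restrictive invariant that survives arbitrary delays.

**Previous Work.** Without locality, the nomadic traveling salesman problem on the line has optimal ratio about $2.04$ [Bjelde et al., 2021], and the lower bound carries over to oDarp. For finite capacity, the lower bound is $2.0585$ [Birx et al., 2023]. An upper bound of $2.457$ holds in every metric [Baligács et al., 2023]. Homing oDarp has 2-competitive algorithms [Ascheuer et al., 2000; Feuerstein and Stougie, 2001] and a lower bound of $1.64$ on the line [Ausiello et al., 2001]. These lower bounds use sources far from the server. The fair adversary of Blom et al. [2001] is a different restriction, which constrains the offline server.

We borrow several general ideas. Bjelde et al. [2021] and Birx et al. [2023] release requests when the server crosses a line in the time–position plane. Deliberate waiting appears in [Ascheuer et al., 2000] and [Blom et al., 2001]. Baligács et al. [2026] combine request deadlines with a limit on the server's position on the half-line. Their LeftFirst rule is the algorithm we analyze in Section 5.1.

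## 2 Model

Time is continuous. The server starts at $0$ at time $0$ and has speed at most one. Its position at time $t$ is $pos(t)$. An input $\sigma$ is a finite sequence of requests $r_i=(t_i,e_i,d_i)$. Request $r_i$ is revealed at time $t_i$. It is served once the server has visited $e_i$, at time $t_i$ or later, and then $d_i$. Simultaneous requests are processed one at a time.

**Definition 1 (spatial locality).** An input has spatial locality $\Delta$ for an online algorithm if $|e_i-pos(t_i)|\le\Delta$ for all $i$.

We write $OL$ and $OPT$ for the online and optimal offline finishing times on the same input. An algorithm is $\rho$-competitive if $OL\le\rho\cdot OPT$ on all inputs with spatial locality $\Delta$. The algorithm knows $\Delta$. Except in Section 5.1, it does not know the smallest segment $[-L,R]$ containing the origin and all request locations. Note that $OPT\ge D=L+R$.

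We use the constants
$$c=\frac{3+\sqrt{17}}2\approx3.562,\qquad \rho^*=\frac{c+2}3=\frac{7+\sqrt{17}}6.$$
Here $c^2=3c+2$, or equivalently $(c-1)(c-2)=4$.

The following notation is for $\Delta=0$. The *earliest time* of $r_i$ is $\tau_i=t_i+|e_i-d_i|$. No schedule serves $r_i$ before $\tau_i$, and the speed limit gives
$$|d_i|\le\tau_i\le u+|pos(u)-d_i|\qquad\text{for all }u\ge t_i.\tag{1}$$

The *span* $[a,b]$ is the smallest interval containing the server and all outstanding destinations. For each end other than the server's position, the first-released outstanding request with that destination is called *extreme*. A request can become extreme only at its release, because reaching an end clears that whole side.

Suppose there are two extreme requests, with earliest times $\tau_a$ and $\tau_b$. Let $h_a,h_b$ be the server's distances to $a,b$, and put
$$W=b-a,\qquad \mu=\max\bigl\{\min\{\tau_a,\tau_b\},\ \max\{\tau_a,\tau_b\}-W\bigr\}.$$
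By (1), $\tau_a+\tau_b\ge W$. A route that visits each end no earlier than its earliest time makes the second of these visits at time $\mu+W$ or later. In particular, $OPT\ge\mu+W$.

## 3 Lower Bound

**Theorem 1 (lower bound).** *Let $\Delta\ge0$, $\rho<\rho^*$ and $B\ge0$. Every deterministic algorithm for nomadic oDarp on the line with an unknown segment has an input with $OL>\rho\cdot OPT+B$. In this input, every source is the server's position at the release time.*

Suppose that some algorithm has no such input. Our inputs begin with rides of length one, and we may choose this unit of length as large as we like. After increasing $\rho$, we may therefore assume that $B=0$ and $1<\rho<\rho^*$. The three lemmas below concern this algorithm.

A *$(b,\mu,W)$-sweep* is an offline route that serves all requests released so far and ends as follows: it is at $b$ at time $\mu$, and then travels distance $W$ in one direction at unit speed. In this section, $b$, $\mu$ and $W$ denote the parameters of a sweep. A sweep shows that $OPT\le\mu+W$. We can increase $\mu$ by waiting at $b$, and increase $W$ by traveling further.

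The online server is *in state $(\mu,h,W)$* if

- the current time is $\mu+h$,
- an outstanding request has its destination $b$ at distance $h>0$ from the server, and
- there is a $(b,\mu,W)$-sweep directed from $b$ toward the server.

The state is *losing* if $\max\{2\mu,W\}\le(c-2)h$.

**Lemma 1.** *Suppose the server is in state $(\mu,h,W)$ with $W>h$ and $2h>(\rho-1)(\mu+W)$. One more request forces it into a state $(\mu',W,W)$ with $\mu'\le\rho(\mu+W)-2W$. If $2\mu\le W$, the new state is losing.*

*Proof.* Release a ride from the server's position to the endpoint $a$ of the sweep. The sweep passes the source exactly at the release time, so it serves this ride too. Hence $OPT\le\mu+W$.

If the server reaches $b$ before $a$, then $OL\ge\mu+2h+W>\rho(\mu+W)$. So it reaches $a$ first, at a time $t'\ge\mu+W$. It must still go to $b$, which gives $t'+W\le\rho(\mu+W)$. Take $\mu'=t'-W\ge\mu$. If $2\mu\le W$, then $2\mu'\le(3\rho^*-4)W=(c-2)W$. ∎

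**Lemma 2.** *The server is never in a losing state.*

*Proof.* In a losing state, increase $W$ to $(c-2)h$. Then $W>h$ and $2\mu\le W$, so
$$(\rho-1)(\mu+W)<\frac{c-1}3\cdot\frac32(c-2)h=2h.$$
Lemma 1 leads to another losing state. Put $x=\mu/h$, and let $x'=\mu'/W$ be the corresponding quantity in the new state. Then
$$x'\le\rho\Bigl(1+\frac x{c-2}\Bigr)-2\le f(x)-(\rho^*-\rho),\qquad\text{where } f(x)=\rho^*\Bigl(1+\frac x{c-2}\Bigr)-2.$$
The affine function $f$ fixes $(c-2)/2$ and has slope greater than one. Since $x\le(c-2)/2$, we have $f(x)\le x$. Each repetition therefore lowers $x$ by at least $\rho^*-\rho$. After finitely many requests $x$ is negative, which is impossible. ∎

**Lemma 3.** *Suppose there is a $(b,\mu,W)$-sweep with $\mu<W$. Suppose the server is at its endpoint at a time $t\le cW/2$, with a request to $b$ outstanding. If nothing more is released, the server reaches a state $(\mu,h,W)$ with $2h\ge t+W-\mu$.*

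*Proof.* If $t-W\ge\mu$, the server is in the losing state $(t-W,W,W)$. So $t-W<\mu$.

Let $h(u)$ be the server's distance from $b$. The function $u+h(u)$ is nondecreasing, so it is at least $t+W>\mu$ from time $t$ on. Thus $u-h(u)$ is below $\mu$ at time $t$ and above $\mu$ when the server next reaches $b$. At some time in between it equals $\mu$, and then $2h(u)\ge t+W-\mu$. ∎

*Proof of Theorem 1.* At time $0$, release rides from $0$ to $-1$ and from $0$ to $1$. By symmetry, assume the server reaches $-1$ first, at time $t_0\ge1$. There is a $(1,1,2)$-sweep, so $t_0+2\le3\rho$ and hence $t_0<c$. We force a losing state, contradicting Lemma 2.

If $t_0\ge c-2$, Lemma 3 gives a state $(1,h,2)$ with $2h\ge c-1$. It is losing because $(c-2)h\ge2$.

Now suppose $t_0<c-2$. Put $z=c-2-t_0$ and $W=2+z$, so that $2<W\le c-1$. At time $t_0$, release a ride from $-1$ to $a=-1-z$. There are now two sweeps:

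- a leftward $(1,1,W)$-sweep, which passes $-1$ at time $3>t_0$;
- a rightward $(a,c-2,W)$-sweep, which passes $-1$ at time $t_0$ on its way to $a$.

Let $t_1$ be the time when the server first reaches $a$ or $1$. It must still visit the other point, so
$$t_1\le\rho(1+W)-W\le\bigl(\tfrac32\rho^*-1\bigr)W=cW/2.$$

*Case (a): the server reaches $1$ first.* Then $t_1\ge t_0+2$. Lemma 3, applied to the rightward sweep, gives a state $(c-2,h,W)$ with $2h\ge t_0+2+W-(c-2)=4$. It is losing because $W\le c-1\le2(c-2)\le(c-2)h$.

*Case (b): the server reaches $a$ first.* Then $t_1\ge c-2$. Lemma 3, applied to the leftward sweep, gives a state $(1,h,W)$ with $2h\ge c-1+z$. If $W\le h$, this state is losing. Otherwise Lemma 1 applies, because $\rho-1<(c-1)/3<1$ implies $2h>(\rho-1)(3+z)$. Since $W\ge2$, the resulting state is losing. ∎

## 4 Single-server Nomadic DARP

### 4.1 Algorithm for Zero Locality

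Algorithm 1 follows a plan that covers the whole span, and it replans only when the span grows. If one extreme request is old relative to the length of the span, the server serves it first. Otherwise it serves the nearer end first, spending any spare time near the midpoint.

> **Algorithm 1: nomadic oDarp with $\Delta=0$.** When a request with destination outside the span arrives at time $t$, update the span. If there is only one extreme request, go straight to its destination. Otherwise, reflect the line if necessary so that $\tau_b\le\tau_a$, and use one of two plans.
>
> 1. *If $\mu<W/2$:* put $s=\max\{t+h_b,\ cW/2-2\tau_a\}$. Wait until time $s-h_b$. Then go to $b$ and on to $a$ at unit speed.
> 2. *If $\mu\ge W/2$:* let $y$ be a nearest end, and put $s=\max\{t+h_y,\ cW/2\}$. At each time $u\in[t,s]$, be at the point of the span whose distance from $y$ is $\min\{h_y+u-t,\ W/2,\ s-u\}$. Then go to the other end at unit speed.

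**Analysis of the Algorithm.** Every request is served, since a destination inside the span lies on the remaining plan.

Consider a request with earliest time $\tau$ whose destination is at distance $h$ from the server at time $u$. Call it *safe* if
$$\text{(i)}\ \ ch\le2u,\qquad\text{or}\qquad\text{(ii)}\ \ u+h\le c\tau\ \text{ and }\ ch\le2u+4\tau.$$

**Lemma 4.**

*(a) A request with $h\le\max\{\tau,u-h\}$ is safe. In particular, every request is safe at its release.*

*(b) Moving toward the destination at unit speed preserves safety.*

*(c) A safe request satisfies $ch\le2u+4\tau$ and $u+h\le c\max\{\tau,u-h\}$.*

*Proof.* (a) If $h\le u-h$, then (i) holds because $c<4$. If $h\le\tau$ and (i) fails, then $u+h<(c/2+1)h\le c\tau$ and $ch\le4\tau$.

(b) During such a move $u$ grows, $h$ shrinks, and $u+h$ is constant.

(c) Only the second inequality under (i) needs proof. There $(c+1)h=(c-1)ch/2\le(c-1)u$, which rearranges to $u+h\le c(u-h)$. ∎

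**Lemma 5.** *If the extreme requests are safe when a plan is made, the plan keeps each of them safe until it is served. The plan ends by time $\rho^*\cdot OPT$.*

*Proof.* If there is only one extreme request, it is the new one. It stays safe by Lemma 4(b) and is served at its earliest time. So assume there are two. It suffices to prove that $s+W\le\rho^*(\mu+W)$ and that safety holds up to time $s$, since Lemma 4(b) covers the last leg.

*Plan 1, finishing time.* If the new request goes to $a$, then $t-h_b=\tau_a-W$. If it goes to $b$, then $t-h_b\le\tau_b$. In both cases, Lemma 4(c) gives $t+h_b\le c\mu$. Also,
$$cW/2-2\tau_a\le\tfrac c2(W-\tau_a)\le c\tau_b.\tag{2}$$
Hence $s\le c\mu$. Since $c-\rho^*=2(\rho^*-1)$ and $2\mu<W$, we get $s+W\le\rho^*(\mu+W)$.

*Plan 1, safety of the request to $b$.* If the server does not wait, use Lemma 4(b). If it waits, then $u+h\le s\le c\tau_b$ by (2). The inequality $ch\le2u+4\tau_b$ holds at time $t$ and persists, so (ii) holds.

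*Plan 1, safety of the request to $a$.* We first show that $s+W\le c\tau_a$. Note that $W\le2\tau_a$.

- If $s=cW/2-2\tau_a$, then $s+W=(c+2)W/2-2\tau_a\le c\tau_a$.
- If $s=t+h_b$ and the new request goes to $b$, then $s+W=\tau_b+W\le3\tau_a$.
- If $s=t+h_b$ and the new request goes to $a$, then $W>2\tau_b$ and Lemma 4(c) give
$$\tau_a=t+W-h_b\ge t+2\tau_b-h_b\ge\tfrac{c-2}2h_b.$$
So $2h_b\le(c-1)\tau_a$, and $s+W=\tau_a+2h_b\le c\tau_a$.

Thus $u+h\le s+W\le c\tau_a$ throughout $[t,s]$. The other inequality in (ii) holds at time $t$ and persists while the server waits. While it moves toward $b$, we have $u=s-(W-h)$, so $2u+4\tau_a\ge cW-2(W-h)\ge ch$.

*Plan 2, finishing time.* The quantity $t+h_y$ is at most the earliest time of the new request, which is at most $\mu+W$. Since $W\le\frac23(\mu+W)$,
$$s+W\le\max\{\mu+2W,\ (c+2)W/2\}\le\rho^*(\mu+W).$$

*Plan 2, safety.* Both extreme requests satisfy $\max\{\tau,u-h\}\ge\mu\ge W/2$ throughout $[t,s]$. For $a$, this holds because $\tau_a\ge\mu$. For $b$, inequality (1) gives $\tau_a\le u+W-h$, that is, $u-h\ge\tau_a-W$. By Lemma 4(a), an extreme request is therefore safe whenever $h\le W/2$.

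This covers the request to $y$ throughout, and the other request while the server is at the midpoint. The initial move away from $y$ keeps the other request safe by Lemma 4(b). During the final move toward $y$, it satisfies $u=s-(W-h)\ge cW/2-(W-h)\ge ch/2$, which is (i). ∎

**Theorem 2 (nomadic oDarp with zero locality).** *For $\Delta=0$, Algorithm 1 is $\frac{7+\sqrt{17}}6$-competitive on the line. This is optimal among deterministic algorithms that do not know the segment.*

*Proof.* A request becomes extreme only at its release, when it is safe. By induction, Lemma 5 applies to every plan, including the last. Optimality is Theorem 1. ∎

### 4.2 Algorithm for Positive Locality

For $\Delta>0$, the server follows an imaginary *guide* and leaves it only to collect passengers. The guide treats each request as if its source were the guide's own position at the release time. In this subsection, earliest times, the span and extreme requests all refer to the guide's input. Let $\varphi=(1+\sqrt5)/2$.

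> **Algorithm 2: nomadic oDarp with $\Delta>0$.** Outside halts, the server and the guide move together.
>
> 1. A request arriving outside a halt starts a *halt*, during which the guide stays at its position $p$. In round $j=1,2,\dots$, the server travels $p\to p-j\Delta\to p+j\Delta\to p$ at unit speed. The halt ends after the first round in which no request arrives. A round includes its last instant but not its first.
> 2. Suppose a halt ends at time $t$. With no extreme request, stay. With one, go straight to its destination. With two, define for each end $y$, whose opposite end is $y'$,
> $$s_y=\begin{cases}t+h_y&\text{if }W\le\varphi\tau_{y'},\\ \max\{t+h_y,\ \varphi W\}&\text{otherwise.}\end{cases}$$
> Choose an end $y$ minimizing $s_y$. Wait until time $s_y-h_y$. Then go to $y$ and on to $y'$ at unit speed.

**Analysis of the Algorithm.** Put $\eta=2\Delta+\sqrt{\Delta\cdot OPT/2}$ and $T=OPT+10\eta$.

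**Lemma 6.** *Algorithm 2 serves all requests by the end of its last plan. Let the last halt end at time $t$ and position $p$. Some route ending by time $T$ visits $p$ no earlier than $t$ and visits every $d_i$ no earlier than $\tau_i$.*

*Proof.* The sources that start a halt are within $\Delta$ of the guide. Those released in round $j-1$ are within $j\Delta$ of it, so round $j$ collects them. Hence all passengers have been collected when a halt ends. The server is then back with the guide and visits the remaining destinations with it.

Suppose a halt has $n\ge2$ rounds. Some request arrives after the first $n-2$ rounds, which take at least $2(n-2)^2\Delta$ time. So $OPT\ge2(n-2)^2\Delta$, which gives $n\Delta\le\eta$. This bound also holds for $n=1$. Thus every source is within $\eta$ of the guide at its release, and every halt ends within $8\eta$ of its last request.

Delay an optimal schedule by $8\eta$. When it collects the last request, insert a detour to $p$ and back, of length at most $2\eta$. This route has the required properties. ∎

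**Lemma 7.** *At every time $u$, an extreme request with earliest time $\tau$, whose destination is at distance $h$ from the guide, satisfies*
$$h\le\varphi\max\{\tau,\ u-h\},\qquad\text{or equivalently,}\qquad \varphi h\le\max\{\tau+h,\ u\}.$$

*Proof.* The two forms are equivalent because $\varphi^2=\varphi+1$. They hold at release and persist while the guide stands still or approaches the destination. The guide moves away only from $y'$, on its way to $y$. Then either $h\le W\le\varphi\tau_{y'}$, or $u=s_y-(W-h)\ge\varphi W-(W-h)\ge\varphi h$. ∎

**Theorem 3 (nomadic oDarp with positive locality).** *For $\Delta>0$, Algorithm 2 satisfies*
$$OL\le\Bigl(1+\frac2{\sqrt5}\Bigr)OPT+14\sqrt{\Delta\cdot OPT}+38\Delta$$
*on the line. In particular, $OL/OPT\le1+\frac2{\sqrt5}+14\sqrt\delta+38\delta$, where $\delta=\Delta/D$.*

*Proof.* Put $\theta=2/\sqrt5$, and note that $\theta>6/7$. It suffices to show that $OL\le(1+\theta)T$. Take $t$, $p$ and the route from Lemma 6, and fix the visits that the lemma provides.

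If there is no extreme request at time $t$, then $OL\le t\le T$. Suppose there is one, at distance $h$, so that $OL\le t+h$. If the route visits $p$ before that destination, then $T\ge t+h$. Otherwise $T\ge\max\{\tau+h,t\}$, and Lemma 7 gives $h\le T/\varphi\le\theta T$.

Now suppose there are two, with $\tau_b\le\tau_a$. Put $h=\min\{h_a,h_b\}\le W/2$ and $\lambda=\sqrt5/\varphi=1+\varphi^{-2}$. Considering the nearer end gives
$$OL\le\max\{t+h+W,\ \varphi^2W\},\qquad\text{and}\qquad\varphi^2=(1+\theta)\lambda.\tag{3}$$

*Case (a): the visit to $p$ is not the last of the visits to $a,b,p$.* Then $T\ge t+h$. If $T\ge\lambda W$, the claim follows from (3), because $1/\lambda<\theta$.

Otherwise $\tau_b\le T-W<W/\varphi^2$. So $\tau_a\ge W-\tau_b>W/\varphi$, and $s_b=t+h_b$. The route cannot visit $a$ before $b$, since $\tau_a+W>\varphi W>T$. Hence it visits $a$ last, and $T\ge t+h_a$. It follows that $\max\{\tau_b,t-h_b\}\le T-W$. By Lemma 7,
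$$OL\le t+h_a+2h_b\le T+2\varphi(T-W)\le T+2\varphi(1-1/\lambda)T=(1+\theta)T.$$

*Case (b): the visit to $p$ is last, and $\mu\ge W/4$.* Then $T\ge t$ and $T\ge\mu+W+h\ge\frac54W+h$. Since $h\le W/2$, this gives $W+h\le\frac67T$, which bounds the first term in (3).

Each end $y$ satisfies $T\ge\max\{\tau_y+h_y,t\}$. Lemma 7, applied to the farther end, gives $T/\varphi\ge W-h$. Adding $T\ge\frac54W+h$ yields $\varphi T\ge\frac94W>\sqrt5\,W$. So $T\ge\lambda W$, which bounds the second term.

*Case (c): the visit to $p$ is last, and $\mu<W/4$.* Then $\tau_a\ge W-\mu>W/\varphi$. Let $t'$ be the release time of the later of the two extreme requests. Both remain outstanding until $t$, so the span is $[a,b]$ throughout $[t',t]$.

Let $h'$ be the guide's distance from $b$ at time $t'$. If the later request goes to $a$, then $t'-h'=\tau_a-W$. If it goes to $b$, then $t'-h'\le\tau_b$. Lemma 7 therefore gives $h'\le\varphi\mu<W/2$.

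As long as $b$ is the nearer end, $W\le\varphi\tau_a$ implies $s_b<s_a$. So every plan made in $[t',t]$ heads for $b$ first, and $h_b\le\varphi\mu$ at time $t$. Hence $OL\le t+h_b+W\le T+\frac32W$.

If the route visits $a$ before $b$, then $T\ge\tau_a+W\ge2W-\mu$. Otherwise $T\ge\mu+W+h_a\ge2W-(\varphi-1)\mu$. Either way $T\ge\frac74W$, so $OL\le(1+\frac67)T$. ∎

## 5 Known-segment and Homing Extensions

### 5.1 Known Segment

Suppose the algorithm is told the segment $[-L,R]$. All requests lie in it, and each end is either the origin or a location of some request.

**Theorem 4 (nomadic oDarp on a known segment).** *In this setting, for every $\Delta\ge0$, no deterministic algorithm has a competitive ratio below $1+\frac1{2-\beta}$. For $\Delta=0$, this ratio is attained.*

*Proof.* Assume $L\le R$, so that $(2-\beta)D=R+D$.

*Lower bound.* At time $0$, release rides from the origin to both ends. Let $x$ be the end the server visits first, let $y$ be the other end, and put $m=|y|+D\le R+D$. Fix a small $\varepsilon>0$, and let $q$ be the point of the segment at distance $\varepsilon$ from $x$.

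Until the server first reaches $y$, release a ride from $q$ to $x$ whenever the server is at $q$, no ride to $x$ is outstanding, and the time is at most $m-\varepsilon$. These releases are at least $2\varepsilon$ apart, so the input is finite. The route $0\to y\to x$ shows that $OPT\le m$.

Consider the server's last visit to $x$ before it first reaches $y$, and let $u$ be the next time it is at $q$.

- If $u>m-\varepsilon$, then $OL\ge u+D-\varepsilon\ge OPT+D-2\varepsilon$.
- Otherwise the last ride is released at time $u$, and it is outstanding when the server reaches $y$. So $OL\ge u+2D-\varepsilon$. An offline server can copy the online one until time $u$ and then go to $x$ and $y$. Hence $OPT\le u+\varepsilon+D$, and again $OL\ge OPT+D-2\varepsilon$.

Thus $OL/OPT\ge1+(D-2\varepsilon)/(R+D)$. Let $\varepsilon\to0$.

*Upper bound.* Move left whenever an outstanding destination is on the left. Otherwise, move right if one is on the right. Every leftward ride is then served at its earliest time.

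Let the last request served have destination $b$. If it is served at its earliest time, then $OL\le OPT$. Otherwise, the server's last leftward move ends with a delivery at some point $a<b$, at that ride's earliest time $\tau\le OPT$. Then $OL=\tau+W$, where $W=b-a\le D$.

If the optimal schedule makes these two deliveries in the same order, then $OL\le OPT$. If not, it travels a total distance of at least $W$ leftward. It also visits both ends of the segment. If it visits $R$ first, then $OPT\ge R+D\ge(2-\beta)W$. If it visits $-L$ first, it travels at least $D$ rightward, so $OPT\ge D+W\ge2W$. In both cases, $OL\le OPT+W\le(1+\frac1{2-\beta})OPT$. ∎

### 5.2 Homing

**Theorem 5 (homing oDarp).** *On the line with an unknown segment, for every $\Delta\ge0$, no deterministic algorithm for homing oDarp has a competitive ratio below $3/2$. For $\Delta=0$, this ratio is attained.*

*Proof. Lower bound.* At time $0$, release rides from $0$ to $-1$ and from $0$ to $1$. Say the server reaches $-1$ first, at time $t_0$. It cannot reach $1$ before time $3$. The route $0\to1\to-1\to0$ shows that $OPT\le4$. If $t_0\ge3$ or $pos(3)\le-1$, then $OL\ge6$.

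Otherwise, $pos(u)=2-u$ at some time $u\in(t_0,3)$. At that time, release a ride from $pos(u)$ to $-1$. The same offline route serves it. The online server must now visit both ends and can reach neither before time $3$, so $OL\ge6$.

*Upper bound.* Call a ride *right-outward* if $d_i>\max\{e_i,0\}$ and *left-outward* if $d_i<\min\{e_i,0\}$. Any other ride is served by the time the server is next at the origin. The *preferred* side is the side of the outward ride with the largest $|d_i|$ so far, with ties going to the earlier ride.

The server moves toward an outstanding outward destination on the preferred side. If there is none, it moves toward one on the other side, and failing that, toward the origin.

The claim is trivial without outward rides. Otherwise, assume the right side is preferred at the end. Then $L\le R$ and $OPT\ge2(L+R)\ge4L$. Consider the ride that last made the right side preferred. It and all later right-outward rides are served at their earliest times, and all earlier ones are served before it.

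So the last right-outward delivery occurs at some $d_i$ at time $\tau_i$. The server then reaches the origin at time $\tau_i+d_i\le OPT$. A left-outward ride released by time $\tau_i$ is served by time $\tau_i+d_i+L$. A later one, $r_j$, is served at time $\tau_j$, and $\tau_j+|d_j|\le OPT$. After its last outward delivery, the server goes straight home. Hence $OL\le OPT+2L\le\frac32OPT$. ∎

## 6 Concluding Remarks

For one uncapacitated server on the line, we determined the best deterministic ratios that spatial locality can provide. They are $(7+\sqrt{17})/6$ for nomadic oDarp, $1+\frac1{2-\beta}$ when the spanned segment is known, and $3/2$ for homing oDarp. The lower bounds hold for every $\Delta$, while the matching algorithms require $\Delta=0$.

For fixed $\Delta>0$ and with an additive constant allowed, the optimal nomadic ratio on an unknown segment lies between $1.853$ and $1.895$. Its exact value remains open. Algorithm 2 collects every passenger before moving on, and a better algorithm may have to leave some nearby passengers waiting. The corresponding questions for several servers are also open.

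## References

- N. Ascheuer, S. O. Krumke, and J. Rambau. Online dial-a-ride problems: Minimizing the completion time. *STACS*, 2000.
- G. Ausiello, E. Feuerstein, S. Leonardi, L. Stougie, and M. Talamo. Algorithms for the on-line travelling salesman. *Algorithmica*, 29(4), 2001.
- J. Baligács, Y. Disser, F. Soheil, and D. Weckbecker. Tight analysis of the lazy algorithm for open online dial-a-ride. *WADS*, 2023. arXiv:2210.13850.
- J. Baligács, Y. Disser, and L. Thelen. Improved bounds for online TSP on the half-line. *SWAT*, 2026. arXiv:2611.24385.
- A. Birx, Y. Disser, and K. Schewior. Improved bounds for open online dial-a-ride on the line. *Algorithmica*, 2023. arXiv:1907.02858.
- A. Bjelde, J. Hackfeld, Y. Disser, C. Hansknecht, M. Lipmann, J. Meißner, M. Schlöter, K. Schewior, and L. Stougie. Tight bounds for online TSP on the line. *ACM Transactions on Algorithms*, 17(1), 2021.
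- M. Blom, S. O. Krumke, W. E. de Paepe, and L. Stougie. The online TSP against fair adversaries. *INFORMS Journal on Computing*, 13(2), 2001.
- E. Feuerstein and L. Stougie. On-line single-server dial-a-ride problems. *Theoretical Computer Science*, 268(1), 2001.
- S. Guragain and G. Sharma. On the power of spatial locality on online routing problems. arXiv:2506.17517, 2025.
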